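# Order-optimal privacy-preserving distributed adaptive estimation for non-stationary regression data

Claude

*Autonomous unpublished manuscript*

**Keywords:** Distributed adaptive estimation; Differential privacy; Time-varying parameter; Adaptive clipping; Lower bound

## Abstract

We study how accurately a network can track a parameter that drifts at rate $\gamma\le1$ when its messages must satisfy pure differential privacy, with budget $\varepsilon$ per time step and adjacency level $\delta$. Chen, Gan, Xie and Lü obtained the steady-state error $O(\sqrt\gamma+\delta/\varepsilon)$ for a connected undirected network, cooperatively exciting regressors, and weakly dependent noise and drift. Under the same assumptions and the same privacy guarantee, we obtain
$$O\Big(\sqrt\gamma+\min\big\{\gamma/\sqrt\varepsilon,\ (\gamma^2\delta/\varepsilon)^{1/3}\big\}\Big).$$
The algorithm is a block normalized least mean squares filter with a self-adjusting clipping radius, tuned using $\gamma$ and the network and excitation constants. For a slow Gaussian random walk with Gaussian noise and bounded deterministic regressors, we prove that no estimator based on such messages has a smaller order of error, even with a fusion center. In that model, a finite total budget for an agent's whole output trajectory forces the average error over $K$ steps to grow at least like $K^{1/3}$.

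## 1. Introduction

### 1.1. Background

In distributed adaptive estimation, $n\ge2$ agents combine local measurements to follow a common parameter that none of them may be able to identify alone. The standard model is
$$y_{k,i}=x_{k,i}^\top\xi_k+d_{k,i},\qquad k\ge0,\quad i\in\{1,\dots,n\},\tag{1}$$
with output $y_{k,i}\in\mathbb R$, regressor $x_{k,i}\in\mathbb R^m$ and disturbance $d_{k,i}$. The unknown parameter moves according to
$$\xi_k-\xi_{k-1}=\gamma\omega_k,\qquad k\ge1.\tag{2}$$
Because old measurements lose their value, the agents can never stop communicating, and each new message reveals something about their data. This paper asks how much accuracy must be lost to limit that disclosure.

### 1.2. Related works

Tracking theory without independence or stationarity was developed by Guo [2] and by Guo and Ljung [3]. Xie and Guo [4] extended it to networks under a cooperative excitation condition. With step-size $\mu$, their normalized least mean squares (NLMS) filter has steady-state error $O(\sqrt\mu+\gamma/\sqrt\mu)$. Compressed communication was recently treated in [5], without a privacy requirement.

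Differential privacy (DP) [6] was introduced into filtering by Le Ny and Pappas [7], and the error of Kalman filtering from perturbed outputs is bounded in [8]. The private identification algorithms of [9,10] concern constant parameters. The closest work is that of Chen, Gan, Xie and Lü [1], who add Laplacian noise to the filter of [4] at every step. Their $K$-step algorithm is $K\varepsilon$-DP. At the prescribed noise level, their Theorem 3 bounds the $L_p$ error by
$$O\Big(\sqrt\mu+\frac{\gamma}{\sqrt\mu}+\frac{\delta}{\varepsilon}+(1-c\mu)^k\Big).\tag{3}$$
The privacy term does not vanish as the drift and the step-size decrease. We know of no better bound under their assumptions.

Several of our tools come from other settings. Aggregating or correlating noise over time is central to private continual release and learning [11–13]. Mini-batches with adaptive clipping are used in [14,15], and clipping averages to their concentration radius underlies user-level privacy [16,17]. Our radius update is a form of the zooming used in quantized control [18,19]. The lower bounds use the packing idea of [20] and the coupling idea of [21,22]. The exponent $1/3$ agrees formally with private nonparametric regression at smoothness $1/2$ [23], a batch problem with independent data. These works do not cover tracking under cooperative excitation.

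### 1.3. Challenges and contributions

Define
$$\psi_{\rm tr}=\sqrt\gamma+\min\Big\{\frac{\gamma}{\sqrt\varepsilon},\Big(\frac{\gamma^2\delta}{\varepsilon}\Big)^{1/3}\Big\},\qquad \psi_{\rm sa}=\sqrt\gamma+\Big(\frac{\gamma^2\delta}{\varepsilon}\Big)^{1/3}.\tag{4}$$
Our contributions are as follows.

1. Under the assumptions of [1], and for $\mu$ the reciprocal of a large enough integer, we replace $\delta/\varepsilon$ in (3) by $\mu\delta/\varepsilon$. If $\mu$ is below a constant multiple of $\varepsilon$, we remove the privacy term altogether and protect the regressors as well as the outputs. For $0<\gamma\le1$, tuning gives the error $O(\psi_{\rm tr})$. It gives $O(\psi_{\rm sa})$ if each single output must be $\varepsilon$-DP over the infinite horizon (Theorem 3).
2. In a Gaussian model with $\gamma\le(8n)^{-1/2}$, these orders cannot be improved by any estimator based on the released messages (Theorem 4). For $\psi_{\rm sa}$ we require $\delta$ to be at most the standard deviation of the noise.
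3. In [1], privacy over infinitely many iterations is left for future work. We show that, for the adjacency relation used there, a finite total budget is incompatible with bounded error in the Gaussian model (Corollary 2).

Optimality refers to the joint dependence on $\gamma$, $\varepsilon$ and $\delta$. We do not optimize the dependence on the dimension, the network or the excitation constants.

The main difficulty is the clipping radius. It must be as small as the target error, so clipping does occur and can suspend the contraction of the error. Moreover, the privacy noise is proportional to the radius and feeds back into it, while the disturbances have only finitely many moments. We handle this with a pathwise inequality in which the number of clipped blocks is controlled by the logarithm of the quantity being bounded.

Section 2 presents the algorithm and Section 3 its privacy. Section 4 states the assumptions, Section 5 proves the upper bounds, and Section 6 proves the lower bounds. Section 7 concludes.

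## 2. Problem formulation

### 2.1. Some preliminaries

#### 2.1.1. Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_1$ for the $\ell_1$ norm, and $\|Z\|_{L_p}=(\mathbb E\|Z\|^p)^{1/p}$. The semidefinite order is $\preceq$, and $\mathbf 1_n$ is the all-ones vector. The map $\Pi_r(g)=\min\{1,r/\|g\|\}\,g$, with $\Pi_r(0)=0$, is the projection onto the ball of radius $r$, and is 1-Lipschitz. The Laplacian law with scale $\sigma$ has density $e^{-|t|/\sigma}/(2\sigma)$.

#### 2.1.2. Graph theory

The network has a symmetric stochastic weight matrix $\mathcal A=[a_{ij}]$, where $a_{ij}>0$ for $i\ne j$ exactly when $i$ and $j$ are neighbors. The matrix $\mathscr L=(I_n-\mathcal A)\otimes I_m$ satisfies $0\preceq\mathscr L\preceq2I$. The second smallest eigenvalue of $I_n-\mathcal A$ is denoted by $\lambda_2$. It is positive for a connected graph.

### 2.2. Algorithm design

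Time is divided into blocks $\mathcal B_s=\{sB,\dots,(s+1)B-1\}$, and each agent sends one message per block. The number $\mu=1/B$ plays the role of the step-size.

**Algorithm 1 (Private block NLMS with adaptive clipping).**

*Parameters:* block length $B$, minimal radius $r_*>0$, shrinking rate $h\in(0,1)$, noise level $\sigma>0$.

*Initialization:* public estimates $\theta_{0,i}$ and radii $r_{0,i}=1+r_*$.

For $s=0,1,\dots$, each agent $i$ performs three steps.

**Step 1.** Use $\hat\xi_{k,i}=\theta_{s,i}$ for $k\in\mathcal B_s$, and accumulate
$$g_{s,i}=\frac1B\sum_{k\in\mathcal B_s}\frac{x_{k,i}}{1+\|x_{k,i}\|^2}\big(y_{k,i}-x_{k,i}^\top\theta_{s,i}\big).\tag{5}$$

**Step 2.** Draw a fresh vector $\eta_{s,i}\in\mathbb R^m$ of independent Laplacian entries with scale $\sigma$, and form
$$z_{s,i}=\Pi_{r_{s,i}}(g_{s,i})+r_{s,i}\eta_{s,i}.\tag{6}$$

**Step 3.** Update as follows, and send $\theta_{s+1,i}$ to the neighbors:
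$$\theta_{s+1,i}=\theta_{s,i}+\frac13\Big\{z_{s,i}-\sum_{j}a_{ji}(\theta_{s,i}-\theta_{s,j})\Big\},\tag{7}$$
$$r_{s+1,i}=\max\{r_*,\ (1-h)r_{s,i},\ 4\|z_{s,i}\|\}.\tag{8}$$

We let the attacker see every $z_{s,i}$, and call this collection the *transcript*. All estimates and radii are functions of the transcript and the initial values.

### 2.3. Recursive error equation

Let $\Xi_k=\mathbf 1_n\otimes\xi_k$ and $\Omega_k=\mathbf 1_n\otimes\omega_k$, and set
$$D_k=\operatorname{col}_i\{d_{k,i}\},\qquad L_k=\operatorname{diag}_i\Big\{\frac{x_{k,i}}{1+\|x_{k,i}\|^2}\Big\},\qquad A_{k,i}=\frac{x_{k,i}x_{k,i}^\top}{1+\|x_{k,i}\|^2}.$$
The tracking error is $\widetilde\Xi_k=\operatorname{col}_i\{\hat\xi_{k,i}\}-\Xi_k$. With $A_k=\operatorname{diag}_i\{A_{k,i}\}$, define the block quantities
$$e_s=\widetilde\Xi_{sB},\qquad \bar A_s=\frac1B\sum_{k\in\mathcal B_s}A_k,\qquad \Delta_s=\Xi_{(s+1)B}-\Xi_{sB},$$
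$$v_s=\frac1B\sum_{k\in\mathcal B_s}\big[L_kD_k+A_k(\Xi_k-\Xi_{sB})\big],\qquad H_s=\operatorname{col}_i\{r_{s,i}\eta_{s,i}\}.$$
Substituting (1) into (5) gives
$$\operatorname{col}_i\{g_{s,i}\}=-\bar A_se_s+v_s.\tag{9}$$
Write $\Pi_{r_{s,i}}(g_{s,i})=\tau_{s,i}g_{s,i}$ with $\tau_{s,i}\in(0,1]$, taking $\tau_{s,i}=1$ when $\|g_{s,i}\|\le r_{s,i}$. Put $\Lambda_s=\operatorname{diag}_i\{\tau_{s,i}I_m\}$. Since $\mathscr L\Xi_k=0$, we obtain
$$e_{s+1}=(I-G_s)e_s+\tfrac13(\Lambda_sv_s+H_s)-\Delta_s,\qquad G_s=\tfrac13(\Lambda_s\bar A_s+\mathscr L).\tag{10}$$
The matrix $\Lambda_s\bar A_s$ is symmetric and lies between $0$ and $I$. Hence $0\preceq G_s\preceq I$, whether or not clipping occurs.

## 3. Privacy analysis

**Definition 1 (Adjacency).** Two data sets $\{x_{k,i},y_{k,i}\}$ are:

- *record-adjacent* if they differ only in the data of one agent;
- *$\delta$-adjacent* if they have the same regressors and their outputs differ only for one agent, by at most $\delta$ at each time;
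- *$\delta$-sample-adjacent* if they are $\delta$-adjacent and differ at one time only.

**Definition 2 (Differential privacy).** A randomized map $\mathcal M$ is $\bar\varepsilon$-DP for an adjacency relation if
$$\Pr\{\mathcal M(\mathcal D)\in\mathcal Y\}\le e^{\bar\varepsilon}\Pr\{\mathcal M(\mathcal D')\in\mathcal Y\}$$
for all adjacent $\mathcal D,\mathcal D'$ and measurable $\mathcal Y$.

An algorithm has *trajectory privacy at rate $\varepsilon$* if, for every $K$, the transcript produced from times $0,\dots,K-1$ is $K\varepsilon$-DP for $\delta$-adjacency. It has *sample privacy at level $\varepsilon$* if its entire infinite transcript is $\varepsilon$-DP for $\delta$-sample-adjacency.

**Remark 1.** Trajectory privacy is the guarantee of [1, Corollary 1]. Sample privacy corresponds to the per-iteration guarantee of [1, Theorem 1]. It implies trajectory privacy, since one can change the $K$ outputs one at a time.

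Throughout, let $c_0=2\sqrt m/\sigma$.

**Lemma 1.** *Fix the transcript of blocks $0,\dots,s-1$, and let $f,f'$ be the conditional densities of $z_{s,i}$ under two data sets. Then $|\ln(f/f')|\le c_0$ everywhere. If the regressors of agent $i$ agree on $\mathcal B_s$, then also*
$$|\ln(f/f')|\le\frac{c_0}{Br_*}\sum_{k\in\mathcal B_s}|y_{k,i}-y'_{k,i}|.\tag{11}$$

**Proof.** The earlier transcript determines $\theta_{s,i}$ and $r=r_{s,i}\ge r_*$. Both densities are Laplacian with scale $\sigma r$, so
$$|\ln(f/f')|\le\frac{\|\Pi_r(g_{s,i})-\Pi_r(g'_{s,i})\|_1}{\sigma r}\le\frac{c_0}{2r}\|\Pi_r(g_{s,i})-\Pi_r(g'_{s,i})\|.$$
The last norm is at most $2r$. If the regressors agree, it is also at most $\|g_{s,i}-g'_{s,i}\|\le\frac1{2B}\sum_{k\in\mathcal B_s}|y_{k,i}-y'_{k,i}|$, because $\|x\|/(1+\|x\|^2)\le1/2$. ∎

**Theorem 1.** *Algorithm 1 has the following properties.*

*(a) If $B\ge c_0/\varepsilon$, then for every $K$ its $K$-step transcript is $K\varepsilon$-DP for record-adjacency. In particular, it has trajectory privacy at rate $\varepsilon$ for every $\delta$.*

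*(b) If $r_*\ge c_0\delta/(B\varepsilon)$, it has sample privacy at level $\varepsilon$, and hence trajectory privacy at rate $\varepsilon$.*

**Proof.** The density of a finite transcript is the product of the conditional densities in Lemma 1. Factors belonging to agents and blocks with unchanged data cancel in the likelihood ratio.

In (a), at most $\lfloor K/B\rfloor$ factors remain, so the log-ratio is at most $c_0K/B\le K\varepsilon$. In (b), at most one factor remains, and (11) bounds the log-ratio by $\varepsilon$. This bound holds for every finite transcript, and it extends to the infinite transcript by the monotone class theorem. ∎

**Remark 2.** The proof compares the two data sets for a fixed past transcript. Part (a) therefore remains valid when the agent's regressors contain its own past outputs, or are chosen by feedback from earlier messages. If the records of several agents change, the budgets add.

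## 4. Definitions and assumptions

### 4.1. Definitions

**Definition 3 ([2]).** A random sequence $\{b_t\}$ in $[0,1)$ belongs to $S^0(\alpha)$ if, for some $C_\alpha\ge1$,
$$\mathbb E\prod_{j=k+1}^t(1-b_j)\le C_\alpha\alpha^{t-k}\qquad\text{for all }t\ge k\ge0.$$

**Definition 4 ([3]).** A random sequence belongs to $\mathcal W_p$ if, for some constant $C$ and every $N\ge1$, each sum of $N$ consecutive terms has $L_p$ norm at most $C\sqrt N$.

### 4.2. Assumptions

We use the three assumptions of [1].

**Assumption 1 (Cooperative excitation).** The regressors are adapted to a filtration $\{\mathcal F_t\}$. There are an integer $l\ge1$ and $\alpha\in(0,1)$ such that $\{\alpha_t\}\in S^0(\alpha)$, where
$$\alpha_t=\lambda_{\min}\big(\mathbb E[M_t\mid\mathcal F_t]\big),\qquad M_t=\frac1{n(l+1)}\sum_{i=1}^n\sum_{k=t+1}^{t+l}A_{k,i}.$$

**Assumption 2.** The graph is undirected and connected.

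**Assumption 3.** For some $p\ge1$, we have $\|\widetilde\Xi_0\|_{L_{2p}}<\infty$ and $\{L_kD_k\},\{\Omega_k\}\in\mathcal W_{2p}$.

Put $\bar\beta=\min\{1,\ln(1/\alpha)/(2l+2)\}$. Let $B_0$ be the least integer satisfying
$$B_0\ge l+2,\qquad \frac{l+1}{B_0}+5\sqrt{\frac{lm}{B_0}}\le\bar\beta.\tag{12}$$
We fix $h$ and $\sigma$, independently of $\gamma,\varepsilon,\delta,B$ and $r_*$, so that
$$0<h\le\min\Big\{\frac{\lambda_2}{3(2+\lambda_2)},\frac1{8p},\frac{\bar\beta}{8n}\Big\},\qquad 0<\sigma\le\frac{h\bar\beta}{40mn}.\tag{13}$$
From now on, $C$ and the constants in $O(\cdot)$ depend only on $m,n,p,h,\sigma$ and the constants in Assumptions 1–3.

## 5. Stability analysis

The excitation of block $s$ is measured by
$$\beta_s=\lambda_{\min}\Big(\frac1{nB}\sum_{i=1}^n\sum_{k\in\mathcal B_s}A_{k,i}\Big)\in[0,1].$$
The first lemma is a form of the spectral estimate in [4]. We include its short proof.

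**Lemma 2.** *Under Assumption 2 and (13), $\|I-G_s\|\le1-h\beta_s$ whenever $\Lambda_s=I$.*

**Proof.** Decompose $f\in\mathbb R^{mn}$ as $f_1+f_2$, where $f_1\in\ker\mathscr L$ and $f_2\perp\ker\mathscr L$. Since $f_1$ has $n$ equal blocks, $f_1^\top\bar A_sf_1\ge\beta_s\|f_1\|^2$. Also $f^\top\mathscr Lf\ge\lambda_2\|f_2\|^2$. For $t\in(0,1)$, Young's inequality and $0\preceq\bar A_s\preceq I$ give
$$f^\top\bar A_sf\ge(1-t)f_1^\top\bar A_sf_1-(t^{-1}-1)\|f_2\|^2.$$
Taking $t=2/(2+\lambda_2)$, we find
$$3f^\top G_sf\ge\frac{\lambda_2\beta_s}{2+\lambda_2}\|f_1\|^2+\frac{\lambda_2}2\|f_2\|^2\ge3h\beta_s\|f\|^2.$$
The claim follows because $G_s\preceq I$. ∎

Assumption 1 allows individual blocks to have no excitation. The next lemma controls the total excitation over any run of blocks, uniformly in the block length.

**Lemma 3.** *Under Assumption 1, for $B\ge B_0$ and $s\ge t\ge0$,*
$$\mathbb E\exp\Big(-\sum_{u=t}^{s-1}\beta_u\Big)\le C_\alpha e^{-\bar\beta(s-t)}.$$

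**Proof.** Define
$$\mathcal I_u=\{uB+1,\dots,(u+1)B-l-1\},\qquad \widetilde M_j=M_j-\mathbb E[M_j\mid\mathcal F_j],\qquad Q_u=\sum_{j\in\mathcal I_u}\widetilde M_j.$$
The matrices $M_j$ with $j\in\mathcal I_u$ involve only times in $\mathcal B_u$, and each time occurs in at most $l$ of them. Since $\lambda_{\min}$ is superadditive and $\alpha_j\le1$,
$$B\beta_u\ge\lambda_{\min}\Big(\sum_{j\in\mathcal I_u}M_j\Big)\ge\sum_{j=uB+1}^{(u+1)B}\alpha_j-(l+1)-\|Q_u\|.\tag{14}$$

We first bound the fluctuation $Q_u$. Each $\widetilde M_j$ is $\mathcal F_{j+l}$-measurable and has norm at most one. Hence $\mathbb E[\operatorname{tr}(\widetilde M_j\widetilde M_{j'})\mid\mathcal F_{uB}]=0$ for $j,j'\in\mathcal I_u$ with $|j-j'|\ge l$. It follows that
$$\mathbb E[\|Q_u\|^2\mid\mathcal F_{uB}]\le2lmB,\qquad \|Q_u\|\le B.$$
Using $e^{2x}\le1+7x$ on $[0,1]$, we get $\mathbb E[e^{2\|Q_u\|/B}\mid\mathcal F_{uB}]\le e^{10\sqrt{lm/B}}$. As $Q_u$ is $\mathcal F_{(u+1)B}$-measurable, successive conditioning gives
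$$\mathbb E\exp\Big(\frac2B\sum_{u=t}^{s-1}\|Q_u\|\Big)\le e^{10(s-t)\sqrt{lm/B}}.\tag{15}$$

Next, $0\le\alpha_j\le l/(l+1)$ implies $e^{-(l+1)\alpha_j}\le1-\alpha_j$. Assumption 1 and Jensen's inequality, with exponent $2/(B(l+1))\le1$, yield
$$\mathbb E\exp\Big(-\frac2B\sum_{j=tB+1}^{sB}\alpha_j\Big)\le C_\alpha\alpha^{2(s-t)/(l+1)}\le C_\alpha e^{-4\bar\beta(s-t)}.\tag{16}$$
By (14)–(16) and the Cauchy–Schwarz inequality, the expectation in the lemma is at most
$$C_\alpha^{1/2}\exp\Big\{(s-t)\Big(-2\bar\beta+\frac{l+1}B+5\sqrt{\frac{lm}B}\Big)\Big\}.$$
Condition (12) completes the proof. ∎

We now treat the error and the radii together. Define
$$V_s=\max\Big\{\|e_s\|,\ \tfrac18\max_ir_{s,i}\Big\},\qquad \zeta_s=\sum_i\|\eta_{s,i}\|_1,\qquad w_s=\|v_s\|+\|\Delta_s\|+r_*,$$
$$\kappa=\tfrac32nh,\qquad \Phi(s,t)=\exp\Big\{\sum_{u=t}^{s-1}\big(-h\beta_u+2nh^2+5\zeta_u\big)\Big\}.$$
By (13), $h\le1/8$ and $\kappa<1/4$.

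**Lemma 4.** *Under Assumption 2 and (13), every sample path satisfies*
$$V_s^{1-\kappa}\le8^\kappa\Big\{\Phi(s,0)\big(\|e_0\|+1+r_*^{1-\kappa}\big)+r_*^{-\kappa}\sum_{t=0}^{s-1}\Phi(s,t+1)w_t\Big\}.\tag{17}$$

**Proof.** Let $\chi_s=1$ if some agent clips in block $s$, that is, if $\Lambda_s\ne I$. Otherwise let $\chi_s=0$.

*Step 1: one block.* We have $\|H_s\|\le8\zeta_sV_s$. By (10) and Lemma 2,
$$\|e_{s+1}\|\le\big(1-h\beta_s(1-\chi_s)+\tfrac83\zeta_s\big)V_s+w_s.$$
By (6) and (9), $\|z_{s,i}\|\le V_s+\|v_s\|+8\zeta_sV_s$. Since $1/2\le1-h$, update (8) gives
$$\tfrac18\max_ir_{s+1,i}\le(1-h+4\zeta_s)V_s+w_s.$$
Combining these estimates and using $\beta_s\le1$,
$$V_{s+1}\le\exp(-h\beta_s+h\chi_s+4\zeta_s)V_s+w_s.\tag{18}$$

*Step 2: counting clipped blocks.* We claim that
$$\chi_u\le2\zeta_u+\frac32\sum_{i=1}^n\Big(\ln\frac{r_{u+1,i}}{r_{u,i}}+\frac{4h}3\Big).\tag{19}$$
Each summand is nonnegative, because $r_{u+1,i}\ge(1-h)r_{u,i}$ and $-\ln(1-h)\le4h/3$. Thus (19) holds if $\chi_u=0$ or $\zeta_u>1/2$.

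In the remaining case, some agent $i$ clips, and $\|z_{u,i}\|\ge(1-\zeta_u)r_{u,i}\ge r_{u,i}/2$. Then (8) gives $r_{u+1,i}\ge2r_{u,i}$. Since $\frac32\ln2>1$, the claim follows.

Sum (19) over $u=t,\dots,s-1$. The logarithms telescope and $r_{s,i}\le8V_s$, so
$$h\sum_{u=t}^{s-1}\chi_u\le\sum_{u=t}^{s-1}(\zeta_u+2nh^2)+\kappa\ln\frac{8V_s}{\min_ir_{t,i}}.\tag{20}$$

*Step 3: closing the inequality.* Iterate (18) and apply (20) to each product of factors. Since $r_{0,i}=1+r_*$ and all radii are at least $r_*$,
$$V_s\le(8V_s)^\kappa\Big\{(1+r_*)^{-\kappa}\Phi(s,0)V_0+r_*^{-\kappa}\sum_{t=0}^{s-1}\Phi(s,t+1)w_t\Big\}.$$
Finally,
$$(1+r_*)^{-\kappa}V_0\le\|e_0\|+(1+r_*)^{1-\kappa}\le\|e_0\|+1+r_*^{1-\kappa}.$$
Dividing by $V_s^\kappa>0$ proves (17). ∎

The right-hand side of (17) no longer involves the clipping events. This gives an error bound in terms of the minimal radius alone.

**Theorem 2.** *Suppose that Assumptions 1–3 and (13) hold. If $B\ge B_0$ and $r_*\ge B^{-1/2}+\gamma B^{1/2}$, then*
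$$\|\widetilde\Xi_k\|_{L_p}\le C\big(r_*+e^{-h\bar\beta k/(2B)}\big),\qquad k\ge0.$$

**Proof.** Assumption 3 gives $\|\Xi_k-\Xi_{sB}\|_{L_{2p}}\le C\gamma\sqrt B$ for $sB\le k\le(s+1)B$. It also gives $\|\sum_{k\in\mathcal B_s}L_kD_k\|_{L_{2p}}\le C\sqrt B$. Since $\|A_k\|\le1$,
$$\|v_s\|_{L_{2p}}+\|\Delta_s\|_{L_{2p}}\le C(B^{-1/2}+\gamma B^{1/2}),\qquad \|w_s\|_{L_{2p}}\le Cr_*.\tag{21}$$

Because $8ph\le1$, Lemma 3 and Jensen's inequality give
$$\Big\|\exp\Big(-h\sum_{u=t}^{s-1}\beta_u\Big)\Big\|_{L_{8p}}\le C_\alpha e^{-h\bar\beta(s-t)}.\tag{22}$$
The $\zeta_u$ are independent, and each is a sum of $mn$ independent exponential variables with mean $\sigma$. As $40p\sigma\le1/2$,
$$\Big\|\exp\Big(5\sum_{u=t}^{s-1}\zeta_u\Big)\Big\|_{L_{8p}}=(1-40p\sigma)^{-mn(s-t)/(8p)}\le e^{10mn\sigma(s-t)}.$$
By (13), both $2nh^2$ and $10mn\sigma$ are at most $h\bar\beta/4$. Hölder's inequality therefore yields
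$$\|\Phi(s,t)\|_{L_{4p}}\le C_\alpha q^{s-t},\qquad q=e^{-h\bar\beta/2}<1.$$

Take the $L_{4p/3}$ norm in (17), and apply Hölder's inequality with $\frac3{4p}=\frac1{4p}+\frac1{2p}$. Using (21) and summing the geometric series, we get
$$\|V_s^{1-\kappa}\|_{L_{4p/3}}\le C(q^s+r_*^{1-\kappa}).$$
Since $\frac43(1-\kappa)\ge1$, the left-hand side is at least $\|V_s\|_{L_p}^{1-\kappa}$. Hence $\|e_s\|_{L_p}\le C(q^s+r_*)$.

For $k\in\mathcal B_s$, we have $\widetilde\Xi_k=e_s-(\Xi_k-\Xi_{sB})$ and $s\ge k/B-1$. This proves the theorem. ∎

The proof uses no independence between the data and the privacy noise. It therefore applies in closed loop whenever Assumptions 1–3 hold. Combining it with Theorem 1 gives the main result.

**Theorem 3.** *Suppose that Assumptions 1–3 and (13) hold. Let $\varepsilon,\delta>0$, $B\ge B_0$, $\mu=1/B$ and $c=h\bar\beta/2$.*

*(a) If $\mu\le\varepsilon/c_0$ and $r_*=\sqrt\mu+\gamma/\sqrt\mu$, then Algorithm 1 has trajectory privacy at rate $\varepsilon$, even for record-adjacency, and*
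$$\|\widetilde\Xi_k\|_{L_p}=O\Big(\sqrt\mu+\frac\gamma{\sqrt\mu}+e^{-c\mu k}\Big).$$

*(b) If $r_*=\sqrt\mu+\gamma/\sqrt\mu+c_0\mu\delta/\varepsilon$, then it has sample privacy at level $\varepsilon$ and trajectory privacy at rate $\varepsilon$, and*
$$\|\widetilde\Xi_k\|_{L_p}=O\Big(\sqrt\mu+\frac\gamma{\sqrt\mu}+\frac{\mu\delta}\varepsilon+e^{-c\mu k}\Big).$$

*(c) For $0<\gamma\le1$, suitable choices of $B$ and $r_*$ give $\limsup_k\|\widetilde\Xi_k\|_{L_p}=O(\psi_{\rm tr})$ with trajectory privacy, and $\limsup_k\|\widetilde\Xi_k\|_{L_p}=O(\psi_{\rm sa})$ with sample privacy.*

**Proof.** Parts (a) and (b) follow from Theorems 1 and 2.

For (c), taking $B=\lceil\max\{B_0,1/\gamma,c_0/\varepsilon\}\rceil$ in (a) gives $r_*=O(\sqrt\gamma+\gamma/\sqrt\varepsilon)$. Taking $B=\lceil\max\{B_0,1/\gamma,(\delta/(\varepsilon\gamma))^{2/3}\}\rceil$ in (b) gives $r_*=O(\psi_{\rm sa})$. Both choices provide trajectory privacy, and the better of them gives $O(\psi_{\rm tr})$. ∎

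**Remark 3.** A sharper analysis of the algorithm in [1] could not give these orders. Take $m=1$, $x_{k,i}=1$, and independent standard Gaussian $d_{k,i}$ and $\omega_k$. The network average of its errors obeys
$$\bar e_{k+1}=(1-\mu/2)(\bar e_k+\bar\eta_k)+\mu\bar d_k/2-\gamma\omega_{k+1},$$
where $\bar\eta_k$ has variance at least $2\mu^2\delta^2/(n\varepsilon^2)$. For every $\mu\in(0,1)$, the limiting variance is at least
$$\frac{\mu\delta^2}{2n\varepsilon^2}+\frac{\gamma^2}\mu\ge\sqrt{\frac2n}\,\frac{\gamma\delta}\varepsilon.$$
When $\varepsilon=\delta\sqrt\gamma$, its root-mean-square error is thus at least of order $\gamma^{1/4}$. Theorem 3 gives $O(\gamma^{1/2})$.

**Remark 4.** The design constants (13) are needed only for clipping. Consider the variant in which $z_{s,i}$ equals $g_{s,i}$ plus Laplacian noise of fixed scale $\sqrt m\,\mu\delta/\varepsilon$. The proofs of Lemma 1 and Theorem 1(b) give sample privacy. Equation (10) holds with $\Lambda_s=I$ and $\|H_s\|_{L_{2p}}=O(\mu\delta/\varepsilon)$, so
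$$\|e_{s+1}\|\le e^{-h\beta_s}\|e_s\|+\|v_s\|+\|\Delta_s\|+\|H_s\|.$$
By (21), (22) and Hölder's inequality, the bound in Theorem 3(b) holds for this variant too, for every $B\ge B_0$. Here $h$ appears only in the analysis.

## 6. Optimality analysis

We use the following **Gaussian model**. The parameter starts at $\xi_0=0$. The variables $\omega_k\sim N(0,I_m)$ and $d_{k,i}\sim N(0,1)$ are mutually independent. The regressors are any deterministic vectors with $\|x_{k,i}\|\le1$. The conditions on noise and drift in Assumption 3 then hold for every $p$.

A *mechanism* is any randomized map from the outputs $\{y_{k,i}:k<K,\ i\le n\}$ to a transcript. An *estimator* $(\hat\xi_k)_{k<K}$ is any randomized function of that transcript. In particular, both may be centralized and non-causal. The average error is
$$\mathcal R_K=\frac1K\sum_{k=0}^{K-1}\mathbb E\|\hat\xi_k-\xi_k\|.$$

**Lemma 5.** *Two unit-variance Gaussian laws whose means differ by $t\ge0$ have a coupling $(Y,Y')$ with*
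$$\mathbb E\lceil|Y-Y'|/\delta\rceil\le t(1+1/\delta).$$

**Proof.** Let $Y'$ have the larger mean, and use a maximal coupling. Then $\Pr\{Y\ne Y'\}$ is the total variation distance, which is at most $t$. The densities cross only at the midpoint of the means, so $Y'\ge Y$ almost surely and $\mathbb E|Y-Y'|=t$. Now use $\lceil x\rceil\le x+\mathbf 1\{x>0\}$. ∎

**Lemma 6.** *In the Gaussian model, let $T$ be an integer with $1\le T\le K/2$, and put $b=\gamma\sqrt T$. Then $\mathcal R_K\ge b/102$ in each of the following cases:*

*(i) $8n\gamma^2T^2\le1$;*

*(ii) the mechanism is $\varepsilon$-DP for $\delta$-sample-adjacency, and $16n\varepsilon Tb\le\min\{\delta,1\}$;*

*(iii) the mechanism is $K\varepsilon$-DP for $\delta$-adjacency, and $n\varepsilon T(1+2b/\delta)\le1/72$.*

**Proof.** We extract independent signs from the random walk, and show that a fixed fraction of them cannot be recovered.

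Let $N=\lfloor K/(2T)\rfloor$, so that $N\ge K/(4T)$. For $0\le j<N$, define
$$\mathcal T_j=\{2jT,\dots,2(j+1)T-1\},\qquad \phi_j(k)=\frac{\max\{0,\,T-|k-(2j+1)T|\}}{\sqrt{2T}}.$$
The function $\phi_j$ vanishes outside $\mathcal T_j$. Its maximum is $\sqrt{T/2}$ and its sum is $T^{3/2}/\sqrt2$.

The increment sequences $(\phi_j(k)-\phi_j(k-1))_{k\ge1}$ are orthonormal. Project the first coordinate of $(\omega_k)$ onto them. This gives independent standard Gaussian variables $Z_j$ and a decomposition
$$\xi_k^{(1)}=\xi_k^\circ+\gamma\sum_jZ_j\phi_j(k).$$
The process $\xi^\circ$, the other coordinates of $\xi$, and the disturbances are jointly independent of $(Z_j)$.

Let $\mathcal J=\{j:1/2\le|Z_j|\le\sqrt2\}$. Then $\mathbb E|\mathcal J|\ge0.45N$. Let $\mathcal H$ be the $\sigma$-algebra generated by $\xi^\circ$, the other coordinates of $\xi$, all the $|Z_j|$, and the signs of $Z_j$ for $j\notin\mathcal J$.

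Given $\mathcal H$, the signs $U_j=\operatorname{sgn}Z_j$, $j\in\mathcal J$, are independent, uniform, and independent of the disturbances. Flipping $U_j$ changes only the outputs at times in $\mathcal T_j$, each by at most $2b$.

With $\operatorname{sgn}0=1$, define
$$\hat U_j=\operatorname{sgn}\sum_{k\in\mathcal T_j}(\hat\xi_k^{(1)}-\xi_k^\circ),\qquad W=\#\{j\in\mathcal J:\hat U_j\ne U_j\}.$$
If $j\in\mathcal J$ and $\hat U_j\ne U_j$, then
$$\sum_{k\in\mathcal T_j}\|\hat\xi_k-\xi_k\|\ge\gamma|Z_j|\frac{T^{3/2}}{\sqrt2}\ge\frac{bT}{2\sqrt2}.$$
It therefore suffices to prove $\mathbb EW\ge N/9$, for then $\mathcal R_K\ge b/(72\sqrt2)\ge b/102$.

*Case (i).* Condition on $\mathcal H$ and on all signs except $U_j$. The two laws of the outputs are Gaussian with identity covariance. Their Kullback–Leibler divergence is at most $\frac12(2nT)(2b)^2=4n\gamma^2T^2\le1/2$.

By Pinsker's inequality, their total variation distance is at most $1/2$. The same holds for the two laws of $\hat U_j$. Thus $\hat U_j\ne U_j$ with conditional probability at least $1/4$, and $\mathbb EW\ge0.45N/4\ge N/9$.

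*Case (ii).* Use the same conditioning, and couple the two output arrays entry by entry using Lemma 5. The coupled arrays are joined by a chain of
$$\ell=\sum_{k,i}\lceil|y_{k,i}-y'_{k,i}|/\delta\rceil$$
sample-adjacent steps, where $\mathbb E\ell\le4nTb(1+1/\delta)\le1/(2\varepsilon)$.

For a fixed pair of arrays, DP along this chain bounds the total variation distance between the transcripts by $1-e^{-\varepsilon\ell}\le\varepsilon\ell$. Averaging over the coupling bounds the distance between the two conditional transcript laws by $1/2$. We conclude as in case (i).

*Case (iii).* Condition on $\mathcal H$ and on all disturbances. The outputs are now a function of the sign vector $U$. Any two sign vectors give arrays that differ by at most $2b$ in each entry. These arrays are joined by at most $n\lceil2b/\delta\rceil$ steps of $\delta$-adjacency.

Fix a sign vector $u_0$, and let $P_u$ be the conditional law of $\hat U$ given $U=u$. Then
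$$P_u\le e^\Gamma P_{u_0},\qquad \Gamma=nK\varepsilon(1+2b/\delta)\le\frac K{72T}\le\frac N{18}.$$
So the joint law of $(U,\hat U)$ is at most $e^\Gamma$ times a law under which $U$ is uniform and independent of $\hat U$. Since $|\mathcal J|/2-W=\frac12\sum_{j\in\mathcal J}U_j\hat U_j$, the conditional expectation of $e^{|\mathcal J|/2-W}$ is at most
$$e^\Gamma\cosh(1/2)^{|\mathcal J|}\le e^{\Gamma+|\mathcal J|/8}.$$
Applying Jensen's inequality and then removing the conditioning,
$$\mathbb EW\ge\tfrac38\mathbb E|\mathcal J|-\Gamma\ge N/6-N/18=N/9.\qquad∎$$

**Theorem 4.** *Consider the Gaussian model with $0<\gamma\le(8n)^{-1/2}$. There is $c_n>0$, depending only on $n$, such that the following hold for all $K\ge2$, all $\varepsilon,\delta>0$ and every estimator.*

*(a) If the mechanism is $K\varepsilon$-DP for $\delta$-adjacency, then $\mathcal R_K\ge c_n\min\{\psi_{\rm tr},\gamma\sqrt K\}$.*

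*(b) If the mechanism is $\varepsilon$-DP for $\delta$-sample-adjacency and $\delta\le1$, then $\mathcal R_K\ge c_n\min\{\psi_{\rm sa},\gamma\sqrt K\}$.*

**Proof.** Define
$$T_0=\frac1{\gamma\sqrt{8n}},\qquad T_1=\min\Big\{\frac1{144n\varepsilon},\Big(\frac\delta{288n\varepsilon\gamma}\Big)^{2/3}\Big\},\qquad T_2=\Big(\frac\delta{16n\varepsilon\gamma}\Big)^{2/3}.$$
For (a), let $T$ be the integer part of $\min\{K/2,\max\{T_0,T_1\}\}$. This minimum is at least one, so $T$ is at least half of it. If $T\le T_0$, case (i) of Lemma 6 applies. Otherwise $T\le T_1$, and case (iii) applies. Finally, $\gamma\sqrt{\max\{T_0,T_1\}}$ is at least $\psi_{\rm tr}$ times a positive constant depending only on $n$.

For (b), replace $T_1$ by $T_2$, case (iii) by case (ii), and $\psi_{\rm tr}$ by $\psi_{\rm sa}$. ∎

**Remark 5.** Some restriction on the estimator is necessary, since a fully excited agent can track the parameter on its own without releasing anything. However, the proof is unchanged if the estimator also reads the raw outputs of all agents whose regressors always have first component zero. Those outputs do not depend on $U$. The bounds therefore also cover an estimate that such an agent computes from the transcript and its own data.

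Theorems 3(c) and 4 together determine the optimal order.

**Corollary 1.** *In the Gaussian model, suppose that Assumptions 1 and 2 hold and $0<\gamma\le(8n)^{-1/2}$. The infimum of $\limsup_K\mathcal R_K$ over algorithms with trajectory privacy at rate $\varepsilon$ is $\Theta(\psi_{\rm tr})$. For sample privacy at level $\varepsilon$ and $\delta\le1$, it is $\Theta(\psi_{\rm sa})$. The constants do not depend on $\gamma$, $\varepsilon$ or $\delta$.*

In this setting, trajectory privacy preserves the non-private order $\sqrt\gamma$ exactly when $\varepsilon$ is at least of order $\min\{\gamma,\delta\sqrt\gamma\}$. The bound (3) reaches that order only when $\varepsilon$ is at least of order $\delta/\sqrt\gamma$.

**Corollary 2.** *In the Gaussian model with $0<\gamma\le(8n)^{-1/2}$, suppose that the entire transcript of an online algorithm is $\bar\varepsilon$-DP for $\delta$-adjacency, where $0<\bar\varepsilon<\infty$. Then, for all sufficiently large $K$,*
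$$\mathcal R_K\ge c_n(\gamma^2\delta K/\bar\varepsilon)^{1/3}.$$
*Conversely, if Assumptions 1 and 2 hold and $K$ is known in advance, Algorithm 1 can be made $\bar\varepsilon$-DP over $K$ steps with $\mathcal R_K=O\big(1+(\gamma^2\delta K/\bar\varepsilon)^{1/3}\big)$.*

**Proof.** Apply Theorem 4(a) to the first $K$ steps with $\varepsilon=\bar\varepsilon/K$. For large $K$, the term of order $K^{1/3}$ is smaller than both $\gamma\sqrt{K/\bar\varepsilon}$ and $\gamma\sqrt K$.

For the converse, use Theorem 3(b) with the same $\varepsilon$ and the second block length in the proof of Theorem 3(c), and bound the transient term by one. ∎

## 7. Concluding remarks

Under the assumptions of [1], block processing and adaptive clipping reduce the steady-state tracking bound from $\sqrt\gamma+\delta/\varepsilon$ to $\psi_{\rm tr}$ for $0<\gamma\le1$. In the Gaussian model with slow drift, no estimator based on equally private messages has a smaller order of error. In that model, a finite budget can protect each single output forever with bounded error, but it cannot do so for an agent's whole trajectory.

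Our constants are conservative, and the tuning uses the drift rate. Adapting to an unknown $\gamma$, finding the sharp dependence on the network, and settling sample privacy when $\delta$ is much larger than the noise level remain open.
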